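\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\bpi}{\overline{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp rates for diffusion resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of diffusion resampling, the training-free differentiable resampling method of Andersson and Zhao.
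Their bound on the squared Wasserstein error has order $N^{-1/2}$ in the number of samples, for strongly log-concave targets and before the terminal time.
We replace log-concavity by a Poincar\'e inequality and Gaussian tails, drop their condition on the score, reach the terminal time, and obtain the order $N^{-2}$ for importance samples.
For the moment-matched Gaussian reference and diffusion time $T$, we compute the leading error terms.
They show that the Wasserstein error has exact order $N^{-1}+\e^{-6T}$ for skewed targets, and that $T=\frac1{12}\log N$ is the threshold for reproducing multinomial resampling.
Finally, we prove that a smooth $K$-step implementation adds an error of order $K^{-2}$, up to logarithmic factors in $N$, $K$ and the dimension.
\end{abstract}

\section{Introduction}

Let $\pi$ be a distribution on $\R^d$ that is available only through a random ensemble $\pi^N=\sum_{i=1}^N w_i\,\delta_{X_i}$ with positive weights.
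A resampling method turns $\pi^N$ into $N$ equally weighted points.
Sequential Monte Carlo (SMC) samplers usually do this by drawing indices, as in multinomial resampling, and the outcome cannot be differentiated in the weights.

Differentiable alternatives have been built from optimal transport~\citep{Corenflos2021} and from relaxations of systematic resampling~\citep{Cumlin2026}.
\citet{AZ2025} instead start from a reference distribution $\nu$ and simulate a reverse diffusion for a time $T$, with the score computed from the ensemble.
Their Proposition~1 and Corollary~1 compare the law $\tq_t$ of this process with the law $q_t$ of the ideal reversal, for which $q_T=\pi$.
At the usual Monte Carlo rate for the score, they give
\begin{equation}
\W_2^2(\tq_t,q_t)\le 2b^2\,\overline C_e(t,T)\,N^{-1/2}+\e^{zt-2\lambda b^2T}\,\W_2^2(\pi,\nu),\qquad t<T.
\label{equ:old}
\end{equation}
Here $b$ is the dispersion, $\lambda$ is the log-concavity constant of $\nu$, $z>0$, and $\overline C_e$ accumulates the score error over time.

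This result leaves several gaps.
It needs all forward marginals to be strongly log-concave, which excludes multimodal targets.
It needs a spatially uniform bound on the score error, which fails for the standard Gaussian reference (Remark~\ref{remark:score}).
It does not cover the re-sample itself, at $t=T$.
Nor does it cover the ensemble-dependent reference and the time discretisation used in practice.

Our starting point is that diffusion resampling only changes the weights of the ensemble.
We show that this change is a \emph{product} of two small factors: the error of the initial distribution, and the dependence of the output on the initial point.
No score error has to be propagated.
We prove the following.
\begin{itemize}
\item For a fixed reference, the bound~\eqref{equ:old} improves to order $N^{-2}+\e^{-2\lambda b^2(t+T)}$ on all of $[0,T]$, with no log-concavity of the target and no relation between $N$ and $T$.
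\item For the moment-matched reference, we expand the density of the re-sample to leading order and obtain matching upper and lower bounds.
We also find the diffusion time at which the method becomes indistinguishable from multinomial resampling.
\item For two differentiable integrators, we bound the total error assuming only a Poincar\'e inequality for the target.
\end{itemize}
Table~\ref{tbl:compare} summarises the rates.

\begin{table}[t]
\centering
\caption{Order of the squared $2$-Wasserstein error for importance samples. The notation $\widetilde O$ hides powers of $\log(NKd)$.}
\label{tbl:compare}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Target & Setting & Squared error\\ \midrule
\citet{AZ2025} & strongly log-concave & fixed $\nu$, $t<T$ & $\overline C_eN^{-1/2}+\e^{zt-2\lambda b^2T}$\\
Proposition~\ref{prop:fixed} & Poincar\'e, sub-Gaussian & fixed $\nu$, $t\le T$ & $N^{-2}+\e^{-2\lambda b^2(t+T)}$\\
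Proposition~\ref{prop:matched} & Poincar\'e, sub-Gaussian & matched $\nu$, $t=T$ & $N^{-2}+\e^{-12T}$ (sharp)\\
Proposition~\ref{prop:discrete} & Poincar\'e & $K$ steps & $N^{-2}+\widetilde O(K^{-4})$\\ \bottomrule
\end{tabular}
\end{table}

\section{Diffusion resampling}

We write $\mu(\phi)=\int\phi\,\dd\mu$.
Let $P_t$ be the semigroup of the Langevin equation
\[
\dd X(t)=b^2\nabla\log\nu(X(t))\,\dd t+\sqrt2\,b\,\dd W(t),
\]
so that $q_t=\pi P_{T-t}$.
The ensemble score~\citep{Bao2024} is $s_N(\cdot,t)=\nabla\log(\pi^NP_t)$.
Each re-sample is the endpoint of an independent run of
\begin{equation}
\dd\widetilde U(t)=b^2\bigl[2s_N(\widetilde U(t),T-t)-\nabla\log\nu(\widetilde U(t))\bigr]\dd t+\sqrt2\,b\,\dd W(t),\qquad \widetilde U(0)\sim\nu.
\label{equ:sde}
\end{equation}
We denote by $\tq^N_t$ the law of $\widetilde U(t)$ given the ensemble, and by $\tq_t=\E\,\tq_t^N$ its unconditional law.

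If Equation~\eqref{equ:sde} were started from $\pi^NP_T$, it would be the exact time reversal of the forward process started from $\pi^N$~\citep{Haussmann1986}.
Starting from $\nu$ multiplies its path law by $1/f(\widetilde U(0))$, where $f=\dd(\pi^NP_T)/\dd\nu$.
Hence the limit $\widetilde U(T)$ exists, and
\begin{equation}
\tq_t^N=\gamma_t\cdot(\pi^NP_{T-t}),\qquad \gamma_t=P_t(1/f),\qquad 0\le t\le T.
\label{equ:reweight}
\end{equation}
This representation is known, see \citet[Appendix D]{AZ2025} and \citet[Lemma F.1]{ChenJiang2026}.
Our task is to estimate $\gamma_t-1$.

\subsection{Moment-matched Gaussian reference}
\label{sec:matched}

Let $\overline X$ and $\Sigma_N$ be the mean and covariance of $\pi^N$.
The experiments of \citet{AZ2025} use $\nu=\mathrm N(\overline X,\Sigma_N)$ and $b^2=\Sigma_N$.
Equivalently, one standardises the samples by
\begin{equation}
x_i=A^{-1}(X_i-\overline X),\qquad A=\Sigma_N^{1/2},
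\label{equ:standardise}
\end{equation}
runs Equation~\eqref{equ:sde} with $\nu=\mathrm N(0,I_d)$ and $b=1$, and maps the result back.
In these coordinates, forward time $s$ has signal-to-noise ratio $1/(\e^{2s}-1)$.

\subsection{Integrators}
\label{sec:integrators}

We use the signal-to-noise ratio $r$ as the clock, as in stochastic localisation~\citep{Montanari2023}.
Fix $K\ge3$ and an order $j\in\{1,2\}$.
Set $r_0=0$, let $r_1<\dots<r_K$ be the geometric sequence from $(Kd)^{-4}$ to $(Kd)^4$, and put $\Delta_k=r_{k+1}-r_k$.
In Equation~\eqref{equ:standardise} we now also allow $A$ to be the square root of the diagonal of $\Sigma_N$, and we use the pseudo-inverse if $A$ is singular.

\paragraph{Algorithm 1 (one re-sample).}
All $Z_k,\xi_0\in\R^d$ and $\zeta_{k,i}\in\R$ are independent standard Gaussians.
\begin{enumerate}
\item Set $Y_1=r_1\xi_0+\sqrt{r_1}\,Z_0$.
\item For $k=1,\dots,K$, compute the normalised weights and their mean,
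\[
\alpha_{k,i}\propto w_i\exp\bigl(\ip{Y_k}{x_i}-r_k|x_i|^2/2\bigr),\qquad m_k=\sum_i\alpha_{k,i}\,x_i .
\]
If $k<K$, set $Y_{k+1}=Y_k+\Delta_k\xi_k+\sqrt{\Delta_k}\,Z_k$, where
\[
\xi_k=m_k\quad(j=1),\qquad \xi_k=m_k+\sum_i\sqrt{\alpha_{k,i}}\;\zeta_{k,i}\,(x_i-m_k)\quad(j=2).
\]
\item Return $\overline X+A\,m_K$.
\end{enumerate}

The standardised state of Equation~\eqref{equ:sde} corresponds to $Y_k/\sqrt{r_k(1+r_k)}$, so the first line draws from the reference.
The case $j=1$ is the DDPM integrator~\citep{Ho2020}, which \citet{AZ2025} test on uniform grids under the name Tweedie.
The case $j=2$ also matches the posterior covariance, an idea studied by \citet{Akhtar2026}.
Each step costs $O(Nd)$, like one evaluation of the score.
For fixed Gaussian inputs, the output is smooth in the samples and the log-weights wherever $A$ is invertible.
We denote its conditional and unconditional laws by $\widehat q^{\,N}$ and $\widehat q$.

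\section{Convergence analysis}

We write $\chi(p\Vert q)=\Vert\dd p/\dd q-1\Vert_{L^2(q)}$, and $\TV\in[0,1]$ for the total variation distance.
The mean measure $\bpi=\E\,\pi^N$ is the law of one multinomial re-sample.
Unless stated otherwise, $c$ and $C$ are positive numerical constants.
Each result specifies which of the following conditions it uses.

\begin{assumption}[Reference condition]
\label{ass:ref}
The function $\log\nu$ is twice continuously differentiable with bounded Hessian, and $-\nabla^2\log\nu\succeq\lambda I_d$ for some $\lambda>0$.
\end{assumption}

\begin{assumption}[Target condition]
\label{ass:target}
The target has a density, and $\Var_\pi(\phi)\le C_P\,\pi(|\nabla\phi|^2)$ for all smooth $\phi$.
\end{assumption}

\begin{assumption}[Ensemble condition]
\label{ass:ensemble}
There is $R\ge1$ such that $\bpi\le R\,\pi$. We set $\beta=\chi(\bpi\Vert\pi)$.
\end{assumption}

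Assumption~\ref{ass:target} holds for every log-concave density and every finite mixture of non-degenerate Gaussians.
Assumption~\ref{ass:ensemble} allows dependent samples.
For example, it holds whenever $\E[\widehat Z\,\pi^N]=\pi$ for some random $\widehat Z\ge1/R$, as for a multinomial SMC sampler with potentials bounded away from zero.
For importance sampling we have $\beta=O(1/N)$, by the following $L^2$ form of the classical bias expansion~\citep[cf.][Theorem 2.1]{Deligiannidis2024}.

\begin{lemma}
\label{lemma:is}
Let the $X_i$ be independent draws from $\rho$, and let $w_i\propto\omega(X_i)$ with $\omega=\dd\pi/\dd\rho$.
Suppose that $\rho(\omega^5+\omega^{-a})<\infty$ for some $a>0$.
Then Assumption~\ref{ass:ensemble} holds for all large $N$, with $R$ independent of $N$, and
\[
\dd\bpi/\dd\pi=1-N^{-1}\bigl(\omega-\pi(\omega)\bigr)+o(N^{-1})\quad\text{in }L^2(\pi).
\]
\end{lemma}
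\begin{proof}
See Appendix~\ref{app:is}.
\end{proof}

\subsection{Fixed reference}

Define $\kappa_t=\lambda/\bigl(2(\e^{2\lambda b^2t}-1)\bigr)$, with $\kappa_0=\infty$.

\begin{proposition}
\label{prop:fixed}
Let Assumption~\ref{ass:ref} hold.
\begin{enumerate}
\item[(i)] Every ensemble satisfies
$\TV(\tq_T^N,\pi^N)\le6\,\kappa_T\iint|x-z|^2\,\pi^N(\dd x)\,\nu(\dd z)$.
\item[(ii)] Let Assumptions~\ref{ass:target} and~\ref{ass:ensemble} also hold.
Suppose that $\iint\e^{|x-z|^2/S^2}p(\dd x)\,\nu(\dd z)\le2$ for $p\in\{\pi,\nu\}$, and put $\delta_t=\min\{1,16S^2\kappa_t\}$.
If $16S^2\kappa_T\le1$, then
\[
\W_2(\tq_t,q_t)\le2\max\{C_P,\lambda^{-1}\}^{1/2}\Bigl(\beta+R\sqrt{\delta_t\,\delta_T}\Bigr)\qquad\text{for all }t\in[0,T].
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

A finite $S$ exists whenever $\pi$ is sub-Gaussian, so every strongly log-concave target is covered.
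Since $\delta_t=O(\e^{-2\lambda b^2t})$, part (ii) and Lemma~\ref{lemma:is} give the second row of Table~\ref{tbl:compare}.
In contrast to Equation~\eqref{equ:old}, the sampling term does not accumulate, and the initialisation term decreases in $t$.
The exponent cannot be improved, as a Gaussian example in Appendix~\ref{app:fixed} shows.

Part (i) holds with any distribution in place of $\pi^N$.
It therefore bounds the initialisation error of any diffusion model with an exact score.
For the standard Gaussian reference the rate is $\e^{-2T}$ under a second moment alone, whereas data processing and Pinsker's inequality give $\e^{-T}$~\citep[e.g.,][]{Benton2024}.

\begin{remark}
\label{remark:score}
Assumption 2 of \citet{AZ2025} requires $\sup_x\E|\nabla\log(\pi P_t)(x)-s_N(x,t)|^2$ to be finite.
This fails when $\nu=\mathrm N(0,I_d)$ and $\pi$ has full support.
The difference of the scores is then a non-zero multiple of the difference between the posterior means of $X(0)$ given $X(t)=x$ under $\pi$ and under $\pi^N$.
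The first mean is unbounded in $x$, while the second has norm at most $\max_i|X_i|$.
\end{remark}

\subsection{Moment-matched reference}

For a distribution $\mu$ with mean $m$, define its sub-Gaussian radius by
\[
\sigma(\mu)=\inf\Bigl\{s>0:\int\e^{|x-m|^2/s^2}\mu(\dd x)\le2\Bigr\}.
\]
Let $\sigma_\star$ be the radius of the standardised ensemble $\sum_iw_i\delta_{x_i}$, with $\sigma_\star=\infty$ if $\Sigma_N$ is singular.

Next, let $m$ and $\Sigma$ be the mean and covariance of $\pi$, and put $y=\Sigma^{-1/2}(x-m)$.
With $Y$ and $Y'$ independent copies of $y$ under $\pi$, define
\[
H(x)=\tfrac16\,\E\bigl[\ip yY^3-3\ip yY|Y|^2-\ip Y{Y'}^3\bigr].
\]
We call $\pi$ \emph{skewed} if its tensor of third central moments is non-zero.
This is equivalent to $H$ having degree three.

\begin{proposition}
\label{prop:matched}
Consider the resampler of Section~\ref{sec:matched}, and put $r=1/(\e^{2T}-1)$.
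\begin{enumerate}
\item[(i)] Every ensemble with $r\sigma_\star^2\le1/160$ satisfies $\chi(\tq_T^N\Vert\pi^N)\le C\,(r\sigma_\star^2)^3$.
\item[(ii)] In the setting of Lemma~\ref{lemma:is}, let $\pi$ have a positive density and $\sigma(\pi)<\infty$.
As $N,T\to\infty$ at any relative speed,
\begin{equation}
\frac{\dd\tq_T}{\dd\pi}=1-\frac{\omega-\pi(\omega)}N-\e^{-6T}H+o\bigl(N^{-1}+\e^{-6T}\bigr)\quad\text{in }L^2(\pi).
\label{equ:expansion}
\end{equation}
\item[(iii)] Under the conditions of (ii) and Assumption~\ref{ass:target}, $\W_2(\tq_T,\pi)=O(N^{-1}+\e^{-6T})$.
If $\pi$ is skewed and $\rho\ne\pi$, then for all large $N$ and $T$,
\[
c'\,(N^{-1}+\e^{-6T})\le\W_1(\tq_T,\pi)\le\W_2(\tq_T,\pi)\le C'\,(N^{-1}+\e^{-6T}),
\]
where $c',C'>0$ depend only on $\pi$ and $\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:matched}.
\end{proof}

Each matched moment contributes a further $\e^{-T}$ to \emph{both} factors of the error.
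This is how $\e^{-2T}$ becomes $\e^{-6T}$.
The term of order $1/N$ is inherited from the ensemble and is the same as for multinomial resampling.
Because part (i) holds for each ensemble separately, it can also be iterated within SMC.

\begin{corollary}
\label{cor:smc}
Run an SMC sampler with $N$ particles and $J$ resampling steps, once with multinomial resampling and once with the resampler of Section~\ref{sec:matched}.
Let $\sigma_{\star,n}$ be the value of $\sigma_\star$ at step $n$ of the multinomial run.
The two runs can be coupled so that they differ with probability at most
\[
\sum_{n=1}^J\E\min\bigl\{1,\;C\sqrt N\,(r\sigma_{\star,n}^2)^3\bigr\}.
\]
For fixed $J$, this vanishes if the radii are bounded in probability and $T-\frac1{12}\log N\to\infty$.

Conversely, let $\pi$ be skewed in Proposition~\ref{prop:matched}(ii), and let $T\to\infty$ with $T-\frac1{12}\log N\to-\infty$.
Then $\TV\bigl((\tq_T^N)^{\otimes N},(\pi^N)^{\otimes N}\bigr)\to1$ in probability.
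\end{corollary}
\begin{proof}
See Appendix~\ref{app:smc}.
\end{proof}

Above the threshold, every limit in probability or in distribution for the multinomial sampler carries over to diffusion resampling.
This includes central limit theorems for filters and likelihood estimates.

\subsection{Discretised resampler}

The next result concerns Algorithm~1 itself and does not need Gaussian tails.
For $N\ge2$, put
\[
D=\min\{d,\log_2N\},\qquad\Lambda=\log(Kd),\qquad\eta=\frac{(D\Lambda)^{j+1}}{K^j},\qquad\mathcal V=\Bigl(\sum_iw_i|X_i-\overline X|^4\Bigr)^{1/2}.
\]

\begin{proposition}
\label{prop:discrete}
There are numerical constants $c$ and $C$ such that the following holds whenever $\eta\Lambda^7\le c$.
\begin{enumerate}
\item[(i)] For every ensemble there is a probability measure $\gamma\cdot\pi^N$ such that
\[
\chi(\gamma\cdot\pi^N\Vert\pi^N)\le C\eta,\qquad\W_2^2(\widehat q^{\,N},\gamma\cdot\pi^N)\le C\,\mathcal V\,d\,(Kd)^{-4}.
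\]
\item[(ii)] Under Assumptions~\ref{ass:target} and~\ref{ass:ensemble},
\[
\W_2(\widehat q,\pi)\le\sqrt{C_P}\,\bigl(2\beta+C\sqrt R\,\eta\bigr).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:discrete}.
\end{proof}

Take $j=2$ and ignore logarithmic factors.
Then $K=N^{1/4}$ steps bring the discretisation error down to the Monte Carlo level $N^{-1/2}$, and $K=N^{1/2}$ steps bring it down to the bias $N^{-1}$ of the ensemble.
Apart from the logarithms, the dimension enters only through $C_P$, $R$ and $\beta$.

\section{Related work}

The closest work is \citet{AZ2025}, to whom the resampler and the moment-matched reference are due.
\citet{Gourevitch2026} develop a similar reparametrisation for categorical variables.
\citet{Wang2026} also avoid score errors by treating the ensemble score as exact.
They prove first-order convergence of the probability flow for an inflated ensemble, and leave the error to the underlying target as a separate term.

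A second line of work shows that reverse diffusions forget their initialisation.
This can be computed explicitly for Gaussian data~\citep{Perbost2026}, and it follows from Harris' theorem for dissipative scores~\citep{Strasman2026}.
\citet{Vu2026} observe the doubling of the mixing rate, to leading order, for Brownian motion on the compact space of pure quantum states.
Proposition~\ref{prop:fixed} gives a non-asymptotic form of this effect on $\R^d$.
We are not aware of an earlier version of the expansion~\eqref{equ:expansion} or of the threshold in Corollary~\ref{cor:smc}.

Much is known about discretisation.
DDPM has first order in total variation~\citep{LiYan2025}, and in Wasserstein distance under regularity conditions such as weak log-concavity~\citep{Koike2026,Stephanovitch2026}.
For mixtures, the dimension can be replaced by the logarithm of the number of components or by an entropy~\citep{LiCaiWei2025,Aghapour2026a,Aghapour2026b}.
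The rate in $K$ for $j=1$ is therefore expected.
Covariance matching gives a pathwise Kullback--Leibler error of order $K^{-2}$~\citep{Akhtar2026}, that is, $K^{-1}$ in total variation, and it gains an order for smooth test functions~\citep{Backour2026}.
Other samplers reach second order~\citep{LiCai2024} or polylogarithmic step counts~\citep{ChenChewi2026,Gatmiry2026}, so we do not claim a better step count for diffusion sampling in general.
What Proposition~\ref{prop:discrete} adds is $\chi^2$ control of the weights, uniformly over ensembles.
This control survives averaging over the ensemble, and it yields a Wasserstein bound to the continuous target with no score error term.

\section{Conclusion}

We have determined how the error of diffusion resampling depends on the sample size and the diffusion time, for targets that need not be log-concave.
With the moment-matched reference, the error consists of the bias of multinomial resampling and an explicit skewness term of order $\e^{-6T}$.
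The same one-step estimate controls two differentiable integrators.

\textbf{Limitations and future work}.
The rate $1/N$ concerns the unconditional law of a re-sample.
Given the ensemble, the usual Monte Carlo error of $\pi^N$ remains.
Proposition~\ref{prop:discrete} uses a geometric grid, and we have not optimised its constants or logarithms.
We do not bound the bias or the variance of pathwise gradients.

\appendix

\section{Auxiliary results}

We write $\Vert\cdot\Vert_p$ for the $L^p$ norm of a random variable.
We use four known facts, of which the first two hold under Assumption~\ref{ass:ref}.
\begin{itemize}
\item[(F1)] The Harnack inequality of \citet{Wang1997}, in its dual form~\citep{Altschuler2023}, states that for $p>1$
\[
\int\Bigl(\frac{\dd P_t(x,\cdot)}{\dd P_t(z,\cdot)}\Bigr)^p\dd P_t(z,\cdot)\le\e^{p(p-1)\kappa_t|x-z|^2},\qquad\mathrm{KL}\bigl(P_t(x,\cdot)\Vert P_t(z,\cdot)\bigr)\le\kappa_t|x-z|^2 .
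\]
\item[(F2)] With $\vartheta=\e^{-2\lambda b^2t}$, we have $|\nabla P_t\phi|^2\le\vartheta P_t|\nabla\phi|^2$ and $P_t\phi^2-(P_t\phi)^2\le\lambda^{-1}(1-\vartheta)P_t|\nabla\phi|^2$ \citep[Theorem 4.7.2]{BGL2014}.
By the law of total variance, $\pi P_t$ then has Poincar\'e constant at most $\max\{C_P,\lambda^{-1}\}$.
\item[(F3)] We have $\W_2(p,q)\le2\sup\{p(\phi)-q(\phi):q(|\nabla\phi|^2)\le1\}$ \citep{Peyre2018}.
Hence $\W_2(p,q)\le2\sqrt{C_q}\,\chi(p\Vert q)$ if $q$ has Poincar\'e constant $C_q$.
\item[(F4)] Martingale differences $I_k$ satisfy $\Vert\sum_kI_k\Vert_p^2\le(p-1)\sum_k\Vert I_k\Vert_p^2$ for $p\ge2$ \citep{Rio2009}.
\end{itemize}

The next lemma takes us from conditional to unconditional laws.

\begin{lemma}
\label{lemma:average}
Let $\mu$ be a random probability measure with $\E\mu\le R\,q$, and let $g$ be a random function with $\E\,\mu(g^2)\le\varepsilon^2$.
Then $\E[g\cdot\mu]$ has a density with respect to $q$ whose $L^2(q)$ norm is at most $\sqrt R\,\varepsilon$.
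\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $|\E\,\mu(g\phi)|\le\varepsilon\,(\E\,\mu(\phi^2))^{1/2}\le\sqrt R\,\varepsilon\,\Vert\phi\Vert_{L^2(q)}$ for every $\phi\in L^2(q)$.
The claim follows by duality.
\end{proof}

\section{Proof of Lemma~\ref{lemma:is}}
\label{app:is}

Put $\Omega=\sum_{i=2}^N\omega(X_i)$ and $B_y=(y+\Omega)/N$.
By exchangeability, $(\dd\bpi/\dd\pi)(x)=\E[1/B_{\omega(x)}]$.
For $N-1\ge4/a$, the inequality of arithmetic and geometric means and Jensen's inequality give
\[
\E\Bigl[\Bigl(\frac{N-1}\Omega\Bigr)^4\Bigr]\le\rho\bigl(\omega^{-4/(N-1)}\bigr)^{N-1}\le\rho(\omega^{-a})^{4/a}.
\]
Thus $1/B_y$ is bounded in $L^4$, uniformly in $y\ge0$ and in such $N$.
This gives the constant $R$.
Together with the law of large numbers, it also shows that $1/B_y\to1$ in $L^3$ for each $y$.

Since $\E B_1=1$, we have the identity
\[
N\Bigl(\E\frac1{B_y}-1\Bigr)=\E\frac{N(B_1-1)^2}{B_1}-(y-1)\,\E\frac1{B_1B_y}.
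\]
The variable $N(B_1-1)^2$ is bounded in $L^2$, and its mean tends to $\Var_\rho(\omega)=\pi(\omega)-1$.
The right-hand side therefore tends to $\pi(\omega)-y$, and it is bounded by a multiple of $1+y$.
Set $y=\omega(x)$.
Since $\pi(\omega^2)=\rho(\omega^3)<\infty$, dominated convergence in $L^2(\pi)$ finishes the proof.

\section{Proof of Proposition~\ref{prop:fixed}}
\label{app:fixed}

Fix the ensemble and $0<t\le T$.
Put $\mu=\pi^NP_{T-t}$ and $k_x=\dd P_t(x,\cdot)/\dd\nu$, so that $f=\int k_x\,\mu(\dd x)$.
Since $\nu(k_x)=\nu(f)=1$, Equation~\eqref{equ:reweight} gives the product formula
\begin{equation}
\gamma_t(x)-1=\int(k_x-f)\Bigl(\frac1f-1\Bigr)\dd\nu .
\label{equ:product}
\end{equation}

\paragraph{Part (i).}
Take $t=T$ and define $\Theta=\int|k_x-1|\,\mu(\dd x)$.
Then $|1-f|\le\Theta$ and $\frac12\int|k_x-f|\,\mu(\dd x)\le\min\{f,\Theta\}$.
By Equation~\eqref{equ:product},
\[
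\TV(\tq_T^N,\pi^N)\le\int\min\{f,\Theta\}\,\frac{|1-f|}f\,\dd\nu\le3\int\frac{\Theta^2}{1+f}\,\dd\nu .
\]
The last step uses $1+f\le3f$ where $f\ge1/2$, and $1+f\le3(1-f)$ where $f<1/2$.
Cauchy--Schwarz gives
\[
\frac{\Theta^2}{1+f}\le\int\frac{(k_x-1)^2}{k_x+1}\,\mu(\dd x)\le2\int(\sqrt{k_x}-1)^2\,\mu(\dd x).
\]
Moreover, $\nu((\sqrt{k_x}-1)^2)\le\mathrm{KL}(P_T(x,\cdot)\Vert\nu)$.
Since $\nu=\int P_T(z,\cdot)\,\nu(\dd z)$, convexity and (F1) bound this by $\kappa_T\int|x-z|^2\nu(\dd z)$.
This proves (i).

\paragraph{Part (ii).}
For a probability measure $p$, define $\mathcal E_p(u)=\iint(\e^{u|x-z|^2}-1)\,p(\dd x)\,\nu(\dd z)$.
Note that $\nu(k_x^{-2})=\int(\dd\nu/\dd P_t(x,\cdot))^3\,\dd P_t(x,\cdot)$.
The same convexity argument, with (F1) at exponents $2$ and $3$, gives
\[
\nu(k_x^2)\le\int\e^{2\kappa_t|x-z|^2}\nu(\dd z),\qquad\nu(k_x^{-2})\le\int\e^{6\kappa_t|x-z|^2}\nu(\dd z).
\]
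As $f$ is the $\mu$-mean of $k_x$, the first bound yields
\[
\int\nu\bigl((k_x-f)^2\bigr)\mu(\dd x)\le\int\nu\bigl((k_x-1)^2\bigr)\mu(\dd x)\le\mathcal E_\mu(2\kappa_t).
\]
The second bound at $t=T$ and Jensen's inequality yield $\nu(f^{-2})-1\le\mathcal E_{\pi^N}(6\kappa_T)$.
Because $\nu(1/f)\ge1$, both $\nu((1/f-1)^2)$ and $\chi^2(\nu\Vert\pi^NP_T)=\nu(1/f)-1$ are at most $\nu(f^{-2})-1$.
Data processing, and Cauchy--Schwarz in Equation~\eqref{equ:product}, thus give the two bounds
\begin{equation}
\mu\bigl((\gamma_t-1)^2\bigr)\le\min\{1,\mathcal E_\mu(2\kappa_t)\}\;\mathcal E_{\pi^N}(6\kappa_T).
\label{equ:quenched}
\end{equation}
The first of them is also valid at $t=0$.

To bound $\mathcal E_\mu$, run two forward processes with the same noise from independent points $x\sim\pi^N$ and $z'\sim\nu$.
By log-concavity of $\nu$, their distance does not increase, and the second process keeps the law $\nu$.
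Applying $\e^{u|a+a'|^2}\le\frac12(\e^{4u|a|^2}+\e^{4u|a'|^2})$ gives
\[
\mathcal E_\mu(2\kappa_t)\le\tfrac12\mathcal E_{\pi^N}(8\kappa_t)+\tfrac12\mathcal E_\nu(8\kappa_t).
\]

We now average over the ensemble.
For $\theta=2uS^2\le1$ and $v\ge0$, convexity gives $(\e^{\theta v/2}-1)^2\le\theta^2(\e^v-1)$.
Take $v=|x-z|^2/S^2$.
Jensen's inequality and Assumption~\ref{ass:ensemble} then show that
\[
\Vert\mathcal E_{\pi^N}(u)\Vert_2\le2\sqrt R\,uS^2,\qquad\mathcal E_\nu(u)\le2uS^2 .
\]
Hence the two factors in Equation~\eqref{equ:quenched} have $L^2$ norms at most $\sqrt R\,\delta_t$ and $\sqrt R\,\delta_T$, and so $\E\,\mu((\gamma_t-1)^2)\le R\,\delta_t\delta_T$.

Finally, $\tq_t=\bpi P_{T-t}+\E[(\gamma_t-1)\cdot\mu]$, where $\E\mu=\bpi P_{T-t}\le R\,q_t$ and $\chi(\bpi P_{T-t}\Vert q_t)\le\beta$.
Lemma~\ref{lemma:average} gives $\chi(\tq_t\Vert q_t)\le\beta+R\sqrt{\delta_t\delta_T}$.
Facts (F2) and (F3) complete the proof.

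\paragraph{Optimality of the exponent.}
Take $\nu=\mathrm N(0,I_d)$, $b=1$, and equally weighted independent samples from $\pi=\mathrm N(m,I_d)$, so that $\beta=0$ and $R=1$.
For bounded $\phi$,
\[
\tq_t^N(\phi)=\int\frac{\int\phi(x)\,k_x\,\mu(\dd x)}{\int k_x\,\mu(\dd x)}\,\dd\nu .
\]
By the law of large numbers and bounded convergence, $\tq_t$ converges weakly as $N\to\infty$ to the law obtained with the exact score.
That equation is linear, and its law is $\mathrm N((\e^{t-T}-\e^{-t-T})m,I_d)$.
Since $q_t=\mathrm N(\e^{t-T}m,I_d)$, we obtain $\liminf_N\W_2(\tq_t,q_t)\ge|m|\,\e^{-(t+T)}$.

\section{Error analysis of one Gaussian step}

Propositions~\ref{prop:matched} and~\ref{prop:discrete} both rest on the next lemma.
Let $\mu$ be centred and finitely supported, with $\sigma(\mu)>0$.
Let $X,X'\sim\mu$ and $Z\sim\mathrm N(0,I_d)$ be independent, and put $V=\sqrt\Delta\,X+Z$ for some $\Delta>0$.
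Independently of these, let $\xi=0$ if $j=1$, and let $\xi$ be a centred Gaussian with the covariance of $\mu$ if $j=2$.
Denote by $\ell$ the density of the law of $\sqrt\Delta\,\xi+Z$ with respect to the law of $V$.
Define
\[
\gamma(x)=\E[\ell(V)\mid X=x],\qquad H_\mu(x)=\tfrac16\E\bigl[\ip xX^3-3\ip xX\ip X{X'}^2-\ip X{X'}^3\bigr].
\]

\begin{lemma}
\label{lemma:step}
Let $p\ge10$, and suppose that $\epsilon=\sqrt\Delta\,\sigma(\mu)$ satisfies $\epsilon^2\le1/(16p)$. Then
\begin{enumerate}
\item[(a)] $\Vert\ell(V)-1\Vert_p\le C(\sqrt p\,\epsilon)^{j+1}$;
\item[(b)] $\Vert\gamma-1\Vert_{L^2(\mu)}\le C\epsilon^{2(j+1)}$;
\item[(c)] $\Vert\gamma-1+\Delta^3H_\mu\Vert_{L^2(\mu)}\le C\epsilon^7$ if $j=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H_\mu(x)$ is homogeneous of degree six under joint scaling of $\mu$ and $x$.
We may therefore assume that $\sigma(\mu)=1$ and $\Delta=\epsilon^2$.
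Then $\E\,\e^{|X|^2}\le2$ and $\E|\xi|^2\le\E|X|^2\le\log2$, so $\E\,\e^{|\xi|^2/8}\le(1-\E|\xi|^2/4)^{-1/2}\le2$.
Put
\[
e_\epsilon(x,z)=\e^{\epsilon\ip xz-\epsilon^2|x|^2/2},\qquad F_\epsilon(z)=\E\,e_\epsilon(X,z),\qquad\widehat F_\epsilon(z)=\E\,e_\epsilon(\xi,z).
\]
These are the densities of $\epsilon x+Z$, $V$ and $\epsilon\xi+Z$ with respect to $\mathrm N(0,I_d)$, so $\ell=\widehat F_\epsilon/F_\epsilon$.
Since $X$ is centred, Jensen's inequality gives $F_\epsilon\ge\e^{-\epsilon^2\E|X|^2/2}\ge1/2$.
In the rest of the proof, norms of functions of $z$ are taken under $\mathrm N(0,I_d)$.

For $x\neq0$ we have $\partial_\epsilon^ne_\epsilon=e_\epsilon\,|x|^n\,\mathrm{He}_n(\ip xz/|x|-\epsilon|x|)$, where $\mathrm{He}_n$ is the Hermite polynomial.
Also, $\Vert e_\epsilon(x,\cdot)\Vert_{2p}\le\e^{p\epsilon^2|x|^2}\le\e^{|x|^2/16}$.
Cauchy--Schwarz gives
\begin{equation}
\Vert\partial_\epsilon^ne_\epsilon(x,\cdot)\Vert_p\le C\,|x|^n(\sqrt p+|x|)^n\,\e^{|x|^2/16}\le C\,p^{n/2}\,\e^{|x|^2/8},\qquad0\le n\le4 .
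\label{equ:derivative}
\end{equation}
The same holds at every smaller $\epsilon$.
By Minkowski's inequality, $\partial_\epsilon^nF_\epsilon$ and $\partial_\epsilon^n\widehat F_\epsilon$ have $L^p$ norms at most $Cp^{n/2}$.

At $\epsilon=0$, the derivative $\partial_\epsilon^ne_\epsilon$ is a polynomial of degree $n$ in $x$.
The moments of $X$ and $\xi$ agree up to order $j$, so Taylor's formula yields
\begin{equation}
\Vert\widehat F_\epsilon-F_\epsilon\Vert_p\le C(\sqrt p\,\epsilon)^{j+1}.
\label{equ:first-factor}
\end{equation}
Part (a) follows from $\E|\ell(V)-1|^p=\E[|\widehat F_\epsilon-F_\epsilon|^pF_\epsilon^{1-p}(Z)]$ and $F_\epsilon\ge1/2$.

Next, set $g_\epsilon=e_\epsilon/F_\epsilon$.
Since $\E\,e_\epsilon(x,Z)=1$,
\begin{equation}
\gamma(x)-1=\E\bigl[g_\epsilon(x,Z)\,(\widehat F_\epsilon-F_\epsilon)(Z)\bigr].
\label{equ:pairing}
\end{equation}
For $n\le4$, each term of $\partial_\epsilon^ng_\epsilon$ is a product of one derivative of $e_\epsilon$, at most four derivatives of $F_\epsilon$, and a bounded negative power of $F_\epsilon$.
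H\"older's inequality and Equation~\eqref{equ:derivative} at exponent $10$ give $\Vert\partial_\epsilon^ng_\epsilon(x,\cdot)\Vert_2\le C\e^{|x|^2/8}$.
Writing $G_i$ for the Taylor coefficients of $g_\epsilon$ at $\epsilon=0$, we obtain
\begin{equation}
\Bigl\Vert g_\epsilon(x,\cdot)-\sum_{i=0}^n\epsilon^iG_i(x,\cdot)\Bigr\Vert_2\le C\epsilon^{n+1}\e^{|x|^2/8},\qquad n\le3 .
\label{equ:second-factor}
\end{equation}

The function $g_\epsilon(x,z)$ is a smooth function of $(\epsilon z,\epsilon^2)$.
Hence $G_i(x,\cdot)$ is a polynomial of degree at most $i$.
Its part of degree $i$ is the $i$-th Taylor term of $z\mapsto\e^{\ip xz}/\E\,\e^{\ip{X'}z}$.
The contribution of $\epsilon^iG_i$ to Equation~\eqref{equ:pairing} is
\begin{equation}
\epsilon^i\bigl(\E\,G_i(x,\epsilon\xi+Z)-\E\,G_i(x,\epsilon X+Z)\bigr),
\label{equ:contribution}
\end{equation}
which vanishes for $i\le j$.
Combining Equation~\eqref{equ:first-factor} at exponent $10$ with Equation~\eqref{equ:second-factor} at $n=j$ gives $|\gamma(x)-1|\le C\epsilon^{2(j+1)}\e^{|x|^2/8}$.
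This proves (b).

For (c), the cubic part of $G_3(x,\cdot)$ is
\[
\overline G(z)=\tfrac16\bigl(\ip xz^3-3\ip xz\,\E\ip{X'}z^2-\E\ip{X'}z^3\bigr).
\]
The third moments of $\xi$ vanish, and its lower moments equal those of $X$.
So Equation~\eqref{equ:contribution} at $i=3$ equals $-\epsilon^6\,\E\,\overline G(X)=-\epsilon^6H_\mu(x)$.
By Equation~\eqref{equ:second-factor} at $n=3$, the remainder is at most $C\epsilon^7\e^{|x|^2/8}$.
\end{proof}

We also need a cruder bound that does not involve the radius.

\begin{lemma}
\label{lemma:crude}
Let $X$ be centred with $\E|X|^2\le d$, and put $V=\sqrt r\,X+Z$.
Let $\ell$ be the density of $\mathrm N(0,(1+r)I_d)$ with respect to the law of $V$.
Then $\Vert\ell(V)\Vert_p\le\e^{3rd}$ for $1\le p\le1/(4r)$.
In particular, $\Vert\ell(V)-1\Vert_2^2\le\e^{6rd}-1$ for $r\le1/8$.
\end{lemma}
\begin{proof}
With respect to $\mathrm N(0,I_d)$, the Gaussian has density at most $\e^{r|z|^2/2}$.
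By Jensen's inequality, $V$ has density at least $\e^{-rd/2}$.
Therefore
\[
\E\,\ell(V)^p=\E\,\ell(\sqrt{1+r}\,Z)^{p-1}\le\e^{prd/2}\,\E\,\e^{pr|Z|^2}=\e^{prd/2}(1-2pr)^{-d/2}\le\e^{3prd}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:matched}}
\label{app:matched}

\paragraph{Part (i).}
Let $\mu$ be the standardised ensemble, which is centred with covariance $I_d$.
In standardised coordinates, $X(T)/\sqrt{1-\e^{-2T}}=\sqrt r\,X(0)+Z$.
The same scaling maps the reference to $\mathrm N(0,(1+r)I_d)$.
Thus $\gamma_T$ in Equation~\eqref{equ:reweight} is the function $\gamma$ of Lemma~\ref{lemma:step}, with $\Delta=r$ and $j=2$.
Part (i) is Lemma~\ref{lemma:step}(b) with $p=10$.

\paragraph{Part (ii).}
Constants may now depend on $\pi$ and $\rho$.
Since $\omega>0$, the proposal has a density, and $\Sigma_N$ is almost surely invertible for $N>d$.
Choose $c_0>0$ with $\pi(\e^{16c_0|x|^2})<\infty$, and define the event
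\[
\mathcal G=\bigl\{|\overline X-m|\le1,\ \ \Sigma/2\preceq\Sigma_N\preceq2\Sigma,\ \ \pi^N(\e^{c_0|x|^2})\le2\pi(\e^{c_0|x|^2})\bigr\}.
\]
If $\psi$ is a monomial or $\e^{c_0|x|^2}$, H\"older's inequality gives $\rho(\omega^4\psi^4)\le\rho(\omega^5)^{3/4}\pi(\psi^{16})^{1/4}<\infty$.
Markov's inequality for the fourth central moments of the averages $N^{-1}\sum_i(\omega\psi)(X_i)$ then shows that $\PP(\mathcal G^c)=O(N^{-2})$.
On $\mathcal G$, the radius $\sigma_\star$ and each moment of $\pi^N$ are bounded by constants.

Regard $\gamma_T$ as a function of the original coordinates, and put $H_N(x)=H_\mu(A^{-1}(x-\overline X))$.
By Lemma~\ref{lemma:step}(c), for large $T$,
\begin{equation}
\Vert\gamma_T-1+r^3H_N\Vert_{L^2(\pi^N)}\le Cr^{7/2}\qquad\text{on }\mathcal G .
\label{equ:good}
\end{equation}
The coefficients of the polynomial $H_N$ are continuous functions of the first three moments of $\pi^N$.
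They are bounded on $\mathcal G$ and converge almost surely to those of $H$.
Hence $\E[\pi^N((H_N-H)^2);\mathcal G]\to0$.

On $\mathcal G^c$ we use Lemma~\ref{lemma:crude}, which gives $\pi^N((\gamma_T-1)^2)\le\e^{6rd}-1=o(1)$.
We also have $\E[\pi^N(H^2);\mathcal G^c]\le(R\,\pi(H^4)\,\PP(\mathcal G^c))^{1/2}\to0$.
Adding the contributions of $\mathcal G$ and $\mathcal G^c$,
\[
\E\,\pi^N\bigl((\gamma_T-1+r^3H)^2\bigr)=o(r^6)+o(N^{-2}).
\]
Lemma~\ref{lemma:average} now yields
\[
\frac{\dd\tq_T}{\dd\pi}=\frac{\dd\bpi}{\dd\pi}\,(1-r^3H)+o(r^3+N^{-1})\quad\text{in }L^2(\pi).
\]
The density $\dd\bpi/\dd\pi$ is bounded by $R$ and tends to $1$ in $\pi$-probability, so $(\dd\bpi/\dd\pi-1)H\to0$ in $L^2(\pi)$.
Lemma~\ref{lemma:is} and $r^3\sim\e^{-6T}$ give Equation~\eqref{equ:expansion}.

\paragraph{Part (iii).}
The upper bound follows from Equation~\eqref{equ:expansion} and (F3).
For the lower bound, $\omega-\pi(\omega)$ is non-zero and bounded below.
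The cubic $H$ is essentially unbounded on both sides, because $\pi$ has a positive density.
The two functions are therefore linearly independent in $L^2(\pi)$.
By density, some smooth compactly supported $\phi$ has a positive inner product with both.
Equation~\eqref{equ:expansion} then bounds $\pi(\phi)-\tq_T(\phi)$ from below by a positive multiple of $N^{-1}+\e^{-6T}$, for large $N$ and $T$.
Since $\phi$ is Lipschitz, this bounds $\W_1(\tq_T,\pi)$ from below.

\section{Proof of Corollary~\ref{cor:smc}}
\label{app:smc}

Given an ensemble, put $\mathsf h^2=\pi^N((\sqrt{\gamma_T}-1)^2)$.
The Hellinger affinity is multiplicative over products, so
\[
1-(1-\mathsf h^2/2)^N\le\TV\bigl((\tq_T^N)^{\otimes N},(\pi^N)^{\otimes N}\bigr)\le\sqrt N\,\mathsf h .
\]
As $\mathsf h\le\chi(\tq_T^N\Vert\pi^N)$, Proposition~\ref{prop:matched}(i) bounds the distance by $\min\{1,C\sqrt N(r\sigma_\star^2)^3\}$.
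For $C\ge160^3$, this bound is trivially true when $r\sigma_\star^2>1/160$, whatever rule is used for singular $\Sigma_N$.

While the two runs agree, use the same mutations and a maximal coupling of the resampling steps.
The first disagreement then occurs at step $n$ with probability at most the $n$-th term of the stated sum.

For the converse, Cauchy--Schwarz and Equation~\eqref{equ:good} give, on $\mathcal G$,
\[
2\mathsf h\ge\pi^N(|\gamma_T-1|)\ge r^3\pi^N(|H_N|)-Cr^{7/2}.
\]
Since $\pi^N(|H_N|)\to\pi(|H|)>0$ and $Nr^6\to\infty$, we get $N\mathsf h^2\to\infty$ in probability.

\section{Proof of Proposition~\ref{prop:discrete}}
\label{app:discrete}

Fix the ensemble, and let $\mu=\sum_iw_i\delta_{x_i}$.
We may assume that the samples do not all coincide.
For either choice of $A$, the measure $\mu$ is centred, and
\[
\mu(|x|^2)\le d,\qquad X_i=\overline X+Ax_i,\qquad\Vert A\Vert^2\le\operatorname{tr}\Sigma_N\le\mathcal V .
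\]
Set $M=Kd$, $v=D\Lambda/K$ and $p=210\log_2M$, so that $\eta=Kv^{j+1}$.
For $k\ge1$ we have $\Delta_k=hr_k$, where $(1+h)^{K-1}=M^8$.
The hypothesis gives $\Lambda\le K$, and hence $h\le C\Lambda/K$.
By decreasing $c$, we can make $p^7\eta$, $p^2v$ and $p/M^4$ smaller than any given numerical constant.
For the last of these, note that $M^{-2}\le\eta\le c$.

\paragraph{Step 1: the exact chain.}
Under a measure $\PP$, draw $X\sim\mu$ and set $Y_0=0$ and $Y_{k+1}=Y_k+\Delta_kX+\sqrt{\Delta_k}Z_k$.
Expectations and norms refer to $\PP$ unless stated otherwise.
Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k$.
The law of $X$ given $\mathcal F_k$ is $\mu_k=\sum_i\alpha_{k,i}\delta_{x_i}$, which has mean $m_k$.

Let $\ell_k$ be the ratio of the transition density of Algorithm~1 to that of the exact chain, evaluated at $(Y_k,Y_{k+1})$.
Then $L_k=\prod_{i<k}\ell_i$ is a martingale.
Under $\widehat\QQ=L_K\cdot\PP$, the chain $(Y_k)$ follows Algorithm~1.

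Lemma~\ref{lemma:crude} applies to $\ell_0$.
For $k\ge1$, condition on $\mathcal F_k$ and consider $V=(Y_{k+1}-Y_k-\Delta_km_k)/\sqrt{\Delta_k}$.
This is the setting of Lemma~\ref{lemma:step} for the centred version of $\mu_k$, with $\epsilon_k^2=\Delta_k\,\sigma(\mu_k)^2$.

\paragraph{Step 2: the posterior radius.}
For $k\ge1$, define $\Xi=\iint\e^{r_k|x-x'|^2/16}\mu_k(\dd x)\mu_k(\dd x')$.
We claim that $\E\,\Xi\le2^D$.

First, put $u=Y_k/r_k$.
Then $\Xi\le\mu_k(\e^{r_k|x-u|^2/8})^2\le\mu_k(\e^{r_k|x-u|^2/4})$.
Since $\sqrt{r_k}(u-X)$ is standard Gaussian, $\E\,\Xi\le2^{d/2}$.

Second, let $\varphi_i$ be the density of $\mathrm N(r_kx_i,r_kI_d)$.
The mixture $\sum_nw_n\varphi_n$ dominates the geometric mean of any two of its terms, so
\[
\E[\alpha_{k,i}\alpha_{k,l}]=\int\frac{w_i\varphi_i\,w_l\varphi_l}{\sum_nw_n\varphi_n}\le\sqrt{w_iw_l}\int\sqrt{\varphi_i\varphi_l}=\sqrt{w_iw_l}\;\e^{-r_k|x_i-x_l|^2/8}.
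\]
Hence $\E\,\Xi\le(\sum_i\sqrt{w_i})^2\le N$, which proves the claim.
The R\'enyi entropy of order $1/2$ that appears here was used for a similar purpose by \citet{Aghapour2026a}.

By Jensen's inequality, $\mu_k(\e^{r_k|x-m_k|^2/(16n)})\le\Xi^{1/n}$ for real $n\ge1$.
Therefore $r_k\,\sigma(\mu_k)^2\le16\max\{1,\log_2\Xi\}$.
Markov's inequality gives $\PP(\log_2\Xi>D+s)\le2^{-s}$, and we conclude that
\begin{equation}
\Vert\sigma(\mu_k)^2\Vert_q\le CqD/r_k,\qquad\Vert\epsilon_k^2\Vert_q\le Cqv,\qquad q\ge1 .
\label{equ:radius}
\end{equation}

\paragraph{Step 3: stopping.}
Let $\tau$ be the first $k\in\{1,\dots,K-1\}$ with $L_k>4$ or $\epsilon_k^2>1/(16p)$, and let $\tau=K$ if there is none.
Then
\begin{equation}
L_\tau=\ell_0+\sum_{k=1}^{K-1}I_k,\qquad I_k=\mathbf 1_{\{k<\tau\}}\,L_k\,(\ell_k-1),
\label{equ:telescope}
\end{equation}
and the $I_k$ are martingale differences.
Lemma~\ref{lemma:step}(a) and Equation~\eqref{equ:radius} give $\Vert I_k\Vert_p^2\le C(p^2v)^{j+1}$.
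By (F4), $\Vert\sum_kI_k\Vert_p^2\le Cp^7\eta\le1/4$.
Since $r_1d\le K^{-4}$, Lemma~\ref{lemma:crude} gives $\Vert\ell_0\Vert_p\le3/2$.
Thus $\Vert L_\tau\Vert_p\le2$.

Markov's inequality now gives $\PP(L_\tau>4)\le2^{-p}$ and $\PP(\epsilon_k^2>1/(16p))\le(Cp^2v)^p\le2^{-p}$.
Using optional stopping and Cauchy--Schwarz for the second bound,
\begin{equation}
\PP(\tau<K)\le K2^{-p}\le M^{-208},\qquad\widehat\QQ(\tau<K)=\E[L_\tau;\tau<K]\le2M^{-104}.
\label{equ:rare}
\end{equation}

\paragraph{Step 4: the new weights.}
Define $\QQ=L_\tau\cdot\PP$ and $\gamma(X)=\E[L_\tau\mid X]$, so that $X$ has law $\gamma\cdot\mu$ under $\QQ$.
On $\{k<\tau\}$, the conditional expectation $\E[\ell_k\mid\mathcal F_k,X]$ is the function estimated in Lemma~\ref{lemma:step}(b), and $L_k\le4$.
Hence
\[
\Vert\E[I_k\mid X]\Vert_2\le\Vert\E[I_k\mid\mathcal F_k,X]\Vert_2\le C\,\Vert\epsilon_k^{2(j+1)}\Vert_2\le Cv^{j+1}.
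\]
Lemma~\ref{lemma:crude} gives $\Vert\ell_0-1\Vert_2\le CK^{-2}\le C\eta$.
Summing in Equation~\eqref{equ:telescope} yields $\Vert\gamma-1\Vert_{L^2(\mu)}\le C\eta$.
This is the first claim of (i).

\paragraph{Step 5: a moment bound for the algorithm.}
In this step only, norms refer to Algorithm~1.
The measure $\mu_k$ is $\mu$ tilted by a decreasing function of $|x-u|$, where $u=Y_k/r_k$.
Therefore $\mu_k(|x-u|^2)\le\mu(|x-u|^2)\le|u|^2+d$, and
\[
|m_k|\le\mu_k(|x|^2)^{1/2}\le2|Y_k|/r_k+\sqrt d .
\]
Given $Y_k$, the vector $\xi_k$ is Gaussian with second moment at most $\mu_k(|x|^2)$.
The $L^4$ norm of a Gaussian vector is at most $3^{1/4}<3/2$ times its $L^2$ norm.
It follows that, for $0\le k<K$,
\[
\Vert Y_{k+1}\Vert_4\le(1+3h)\Vert Y_k\Vert_4+2\sqrt d\,\bigl(\Delta_k+\sqrt{\Delta_k}\bigr).
\]
We have $(1+3h)^{K-1}\le M^{24}$ and $\sum_k(\Delta_k+\sqrt{\Delta_k})\le r_K+\sqrt{Kr_K}\le2r_K$.
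Thus $\Vert Y_K\Vert_4\le4\sqrt d\,M^{24}r_K$, and
\begin{equation}
\Vert m_K\Vert_{L^4(\widehat\QQ)}\le9\sqrt d\,M^{24}.
\label{equ:growth}
\end{equation}

\paragraph{Step 6: coupling.}
The measures $\widehat\QQ$ and $\QQ$ agree on $\{\tau=K\}$.
We couple $m_K$ under $\widehat\QQ$ with $X$ under $\QQ$ by using this common part, and we couple the remaining mass independently.
This gives
\[
\W_2^2(\widehat q^{\,N},\gamma\cdot\pi^N)\le\E\bigl[L_\tau|A(m_K-X)|^2\bigr]+2\,\E_{\widehat\QQ}\bigl[|Am_K|^2;\tau<K\bigr]+2\,\E\bigl[L_\tau|AX|^2;\tau<K\bigr].
\]
In the first term, condition on $\mathcal F_K$ and use Equation~\eqref{equ:radius}.
It is at most $\mathcal V\,\Vert L_\tau\Vert_2\,\Vert\sigma(\mu_K)^2\Vert_2\le C\mathcal V\,d\,M^{-4}$.
By Cauchy--Schwarz and Equations~\eqref{equ:rare} and~\eqref{equ:growth}, the second term is at most $C\mathcal V\,d\,M^{48-52}$.
By H\"older's inequality, the third is at most $2\Vert L_\tau\Vert_4\,\mathcal V\,\PP(\tau<K)^{1/4}\le4\mathcal VM^{-52}$.
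This completes the proof of (i).

\paragraph{Step 7: averaging.}
Expectations are now over the ensemble.
Put $q^\circ=\E[\gamma\cdot\pi^N]$.
Lemma~\ref{lemma:average} and (F3) give
\[
\W_2(q^\circ,\pi)\le2\sqrt{C_P}\,(\beta+C\sqrt R\,\eta).
\]
Apply the Poincar\'e inequality to each centred coordinate and to its square.
This shows that every coordinate has fourth central moment at most $5C_P^2$, so $\pi(|x-m|^4)\le5d^2C_P^2$.
By Minkowski's inequality and Assumption~\ref{ass:ensemble},
\[
\E\,\mathcal V\le4\bigl(\E\,\pi^N(|x-m|^4)\bigr)^{1/2}\le4\sqrt{5R}\;d\,C_P .
\]
Since $\W_2^2$ is jointly convex, part (i) yields
\[
\W_2^2(\widehat q,q^\circ)\le C\sqrt R\,C_P\,d^2M^{-4}\le C\,R\,C_P\,\eta^2 .
\]
The triangle inequality proves (ii).

\end{document}
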